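# On the Price of Learning the Partition in Adaptive Importance Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu et al. (2018) cast adaptive importance sampling (AIS) as online learning and bounded the Kullback–Leibler regret of their fixed-partition algorithm, Daisee, by $\mathcal O(\sqrt T(\log T)^{3/4})$. They left open both lower bounds and the analysis of schemes that learn the partition. We find the minimax rates of both problems for sub-Gaussian weights. Against the best tree partition of a cube into $K\ge4$ boxes, the rate is exactly $\sqrt T(\log T)^{3/4}$. We also determine the leading constant up to a factor $1+\mathcal O(1/K)$, with bounds that do not depend on the dimension. For a fixed partition the rate is exactly $\sqrt T(\log T)^{1/4}$, whereas the worst-case regret of Daisee is at least of order $T^{2/3}$.

## 1 Introduction

Importance sampling (IS) approximates a target $\pi=f/Z$, of which only $f$ can be evaluated, by weighted draws from a proposal. In adaptive importance sampling (AIS), the proposal $q_t$ is chosen in the light of earlier evaluations. Draws $x_t\sim q_t$ then give the estimates

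$$Z\approx\frac1T\sum_{t=1}^T\frac{f(x_t)}{q_t(x_t)},\qquad \mathbb E_\pi[\varphi]\approx\frac{\sum_t\varphi(x_t)f(x_t)/q_t(x_t)}{\sum_t f(x_t)/q_t(x_t)}.$$

Lu et al. (2018) observed that $q_t$ must both resemble the target and visit the places where the target is still unknown. Following Chatterjee and Diaconis (2018), they charge each iteration the loss $\mathsf{KL}(\pi\|q_t)$. Their algorithm Daisee adapts the probabilities of the cells of a fixed partition. For sub-Gaussian weights they bound its regret by $\mathcal O(\sqrt T(\log T)^{3/4})$, with a constant that diverges as the mass of any cell tends to zero. Their second algorithm, HiDaisee, learns the partition by splitting boxes and comes without a guarantee.

We ask how small the regret can be made uniformly over targets, including targets that nearly vanish on part of the space. Our main result concerns learned partitions. Suppose that the normalised weight of a uniform draw is $\Omega$-sub-Gaussian, and let $V$ be the largest volume on which such a target can vanish. We show that the minimax regret against the best tree of $K$ boxes is

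$$\big(1+\mathcal O(1/K)+o(1)\big)\sqrt{\frac{K\Omega VT}{e}}\;(\log T)^{3/4}\qquad(T\to\infty).\tag{1}$$

The lower bound holds for arbitrary proposals, so no refinement of HiDaisee can improve on it. The upper bound is attained by a new algorithm, *Adaptive Sampling with Tracing of Empty Regions* (Aster), and requires no smoothness or piecewise constancy of the target.

For a fixed partition we show that the exponent $3/4$ can be lowered to $1/4$ and no further. Learning the partition therefore costs a factor of order $\sqrt{\log T}$. Although (1) has the same exponents as the bound for Daisee, that bound concerns a single target and its logarithms arise differently.

## 2 Related Work

The closest work after Lu et al. (2018) is that of Pedramfar and Ravanbakhsh (2026). They obtain polylogarithmic regret for the same loss with finitely many arms, together with a lower bound that is constant in $T$. In their model a pull returns the logarithm of an arm's mass up to bounded noise, so one pull determines the mass within a constant factor. Importance weights do not have this property, and our results show that exploration then has a polynomial cost.

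Minimax questions have also been studied for neighbouring Monte Carlo methods. Achddou et al. (2019) give nearly matching bounds for adaptive rejection sampling of Hölder densities bounded away from zero. Carpentier and Munos (2011) analyse the regret of stratified integration. We know of no earlier minimax analysis of the KL regret against learned partitions.

Several ingredients of our proofs are established ideas. The square-root balance between checking for rare events and missing them appears in apple tasting (Helmbold et al., 2000). Mourtada (2025) shows that undiscovered support costs an extra logarithm in KL estimation from independent samples. Our lower bound reduces to deciding when to stop searching for hidden objects, a problem of the type studied by Starr (1974). Aster uses defensive proposals (Owen and Zhou, 2000), Bayesian mixtures (Barron, 1987; Yang, 2000) and a randomly shifted grid (Arora, 1998).

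## 3 Aster

Let $\mathcal X=[0,1]^d$, write $|S|$ for volume, and put $L=\log T$. In Sections 3 and 4, the numbers $d$, $K$ and $\Omega$ are fixed and $T$ is large. All asymptotic estimates are uniform over targets and partitions.

A variable $Y$ is **$\tau$-sub-Gaussian** if $\mathbb Ee^{\theta(Y-\mathbb EY)}\le e^{\tau^2\theta^2/2}$ for all real $\theta$. Let $\mathcal F_\Omega$ consist of the measurable $f\ge0$ with $0<Z<\infty$ for which $\pi(U)$ is $\Omega$-sub-Gaussian, where $U$ is uniform on $\mathcal X$. This is the assumption of Lu et al. at the root of the tree, with $\tau=\Omega Z$. Define $V\in(0,1)$ by

$$\psi(V)=\Omega,\qquad \psi(v)^2:=\frac{2v-1}{2(1-v)^2\log\frac v{1-v}},\qquad\psi(1/2):=1.\tag{2}$$

Lemma 3 in Appendix A shows that $V$ is well defined and is the largest volume on which a target in $\mathcal F_\Omega$ can vanish.

Locating the cuts of a partition to precision $T^{-2}$ takes order $L$ nats, and paying for these by uniform exploration would spoil the constant in (1). Aster therefore marks a region where extra samples are almost free, and uses high precision only there. Its parameters are

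$$\delta=\frac1L,\qquad b=(1+\delta)\big(1+\Omega\sqrt{L+2\log L}\big),\qquad M=\lceil e^{\sqrt L}\rceil,\qquad w=M^{-d-1},$$

$$m=\Big\lfloor\frac{K-1}2\Big\rfloor,\qquad n=\sqrt{\frac{mbTL}{2eV}}.$$

After a pilot run has rescaled $f$, Aster works with the truncated target $\bar f=\min(f,b)$.

**Learners.** A learner has a region $S$, a floor $\epsilon$, a mesh $\omega$ and a rate $\kappa$. Its dictionary $\mathcal G$ consists of the functions on $S$ of the form

$$h=\max(\epsilon,c_1\mathbb 1_{Q_1},\dots,c_K\mathbb 1_{Q_K})\tag{3}$$

that satisfy $\int_Sh\le1+2\delta$. Here the $Q_a\subset\mathcal X$ are closed boxes with corners in $\omega\mathbb Z^d$. Each $c_a\le 2b$ has the form $\epsilon(1+\omega)^j$ for an integer $j\ge0$. For our parameters, $\log|\mathcal G|=\mathcal O(\log(L/\omega))$.

If $x_t\in S$, the learner declares $x_t$ a *hit* with probability $\kappa\bar f(x_t)/q_t(x_t)$. Whatever the past, a hit thus has sub-probability density $\kappa\bar f$ on $S$. The learner starts from equal weights on $\mathcal G$. It multiplies the weight of $h$ by $\kappa h(x_t)$ after a hit, and by $1-\kappa\int_Sh$ after any other iteration. Its output $u_t$ is the weighted mean of $\mathcal G$ before iteration $t$.

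Aster uses three learners, where $D$ is the marked region:

| Learner | $S$ | $\epsilon$ | $\omega$ | $\kappa$ |
|---|---|---|---|---|
| 1 | $\mathcal X$ | $\epsilon_1=T^{-1/4}$ | $T^{-2}$ | $\kappa_1=\epsilon_1/((1+2\delta)b)$ |
| 2 | $D$ | $\epsilon_2=L/\sqrt T$ | $T^{-2}$ | $\kappa_2=\epsilon_2/(4b)$ |
| 3 | $D^c$ | $\epsilon_3=\sqrt{L/T}$ | $w^{2d+1}$ | $\kappa_3=\epsilon_3/(4b)$ |

The proposal is $q_t=u_t/\int u_t$, with the outputs of learners 2 and 3 joined into one function. The floors ensure that $q_t\ge\kappa b$ on each learner's region, so the hit probabilities are at most one.

**Grids.** Draw $\xi$ uniformly from $[0,w)$. Cutting every axis at $\xi+M^{-1}\mathbb Z$ divides $\mathcal X$ into at most $(M+1)^d$ *blocks*. Cutting a single axis at $\xi+w\mathbb Z$ divides it into *slabs*, so each point lies in $d$ slabs. Block boundaries are also slab boundaries.

> **Algorithm 1: Aster**
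>
> **Input:** $T$, $K$, $\Omega$ and the unnormalised target $f$.
>
> 1. Let $\hat Z$ be the mean of $f$ at $T_0=\lceil\sqrt T\rceil$ uniform points. If $\hat Z>0$, replace $f$ by $(1+\delta/3)f/\hat Z$.
> 2. Draw $\xi$ and mark the first and last slab of each axis.
> 3. Run learner 1 for $T_1=\lceil T^{3/4}\rceil$ iterations. Mark every block containing a hit, and call the union of these blocks $D_0$.
> 4. Continue learner 1 for $T_2=\lceil nT^{1/4}\rceil$ iterations. For each hit outside $D_0$, mark the $d$ slabs containing it.
> 5. Let $D$ be the union of all marked sets. Run learners 2 and 3 together for the remaining iterations.

The proposals are piecewise constant on boxes, though usually on more than $K$ of them. The running time is polynomial in $T$ for fixed $K$ and $d$. Aster is meant to identify the minimax constant, and we make no claim about its practical performance.

## 4 Regret Formalisation and Analysis

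Let $\mathcal P_K$ contain the partitions of $\mathcal X$ obtained by at most $K-1$ successive cuts. Each cut divides one current box along any axis, at any position. For $P\in\mathcal P_K$, a subscript $P$ denotes averaging over cells, so $\pi_P$ is the best proposal that is constant on the cells of $P$.

A *scheme* chooses an arbitrary density $q_t$ from the past pairs $(x_s,f(x_s))$ and its own randomness, then draws $x_t\sim q_t$. Its regret and the minimax regret are

$$\mathcal R_T(f)=\sum_{t=1}^T\mathbb E\,\mathsf{KL}(\pi\|q_t)-T\inf_{P\in\mathcal P_K}\mathsf{KL}(\pi\|\pi_P),\qquad \mathcal R_T^*=\inf_{\text{schemes}}\ \sup_{f\in\mathcal F_\Omega}\mathcal R_T(f).$$

**Theorem 1.** *Let $d\ge1$, $\Omega>0$ and $K\ge4$. Put $k=\lfloor K/2\rfloor-1$ and $m=\lfloor(K-1)/2\rfloor$. As $T\to\infty$,*

$$\max_{1\le J\le k}\sqrt{\frac J2}\Big(1+\sum_{i=J+1}^k\frac1i\Big)-o(1)\ \le\ \frac{\mathcal R_T^*}{\sqrt{\Omega VT}\,(\log T)^{3/4}}\ \le\ \sqrt{\frac{2m}e}+o(1).$$

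*Aster attains the upper bound. Both constants equal $\sqrt{K/e}\,(1+\mathcal O(1/K))$.*

The last assertion follows by taking $J=\lceil k/e\rceil$. Both halves of the proof use the function $\phi(x,y)=x\log(x/y)-x+y\ge0$, which satisfies

$$\int\phi(f,u)=Z\,\mathsf{KL}\big(\pi\,\|\,u/{\textstyle\int u}\big)+\phi\big(Z,{\textstyle\int u}\big),\tag{4}$$

$$\phi(x,y)\ge\lambda x+y-e^\lambda y\qquad(\lambda\in\mathbb R).\tag{5}$$

Inequality (5) is a rearrangement of $\phi(x,e^\lambda y)\ge0$.

### 4.1 Proof of the lower bound

We hide $k$ spikes in an otherwise empty region. A scheme then pays both for searching and for each spike it has not found.

**The targets.** Fix an integer $1\le J\le k$, numbers $\eta\in(0,1/4)$ and $s^*>0$, and a dyadic rational $V'\in(0,V)$. The targets depend only on the first coordinate, so we describe sets by that coordinate. Put

$$\Lambda=[0,V'),\qquad b_0=\Omega\sqrt L,\qquad v_0=\sqrt{\frac{2V'}{Jb_0TL}}.$$

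Divide $\Lambda$ into *slots* whose width $\Delta$ is the power of two in $[v_0/\eta,2v_0/\eta)$. Divide each slot into $T^2$ equal *grains*. A *spike* is formed by choosing a uniform slot and then a uniform subset of $\lfloor T^2v_0/\Delta\rfloor$ of its grains. It has volume $v\sim v_0=o(T^{-1/2})$ and fills a fraction $\rho=v/\Delta\in[\eta/3,\eta]$ of its slot.

For independent spikes $A_1,\dots,A_k$, let

$$f=\frac{\mathbb 1_{\Lambda^c}}{1-V'}+b_0\mathbb 1_{A_1\cup\dots\cup A_k}.$$

Then $1\le Z=1+o(1)$. Since $\psi(V')<\Omega$, Lemmas 3 and 4 show that every such $f$ belongs to $\mathcal F_\Omega$. Write

$$\Gamma:=V'/v\sim\sqrt{J\Omega V'T/2}\;L^{3/4},\qquad\text{so that}\qquad \tfrac12b_0vL\sim\frac{\Gamma}{JT}.\tag{6}$$

Cutting at $V'$ and at both ends of each occupied slot takes at most $2k+1\le K-1$ cuts. For the resulting partition,

$$T\,\mathsf{KL}(\pi\|\pi_P)\le Tkb_0v\log(1/\rho)=o(\Gamma).\tag{7}$$

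It remains to bound the scheme's total loss, averaged over the spikes.

**A clock for the search.** Let $B_t$ be the union of the spikes found by time $t$, with $B_0=\emptyset$. Call $x_t$ a *probe* if $x_t\in\Lambda\setminus B_{t-1}$. A probe *finds* every spike containing it, and we reveal those spikes and their indices in full. This information determines all the observed values of $f$. Let $\mathcal H_t$ be the enlarged history, including the scheme's internal randomness.

Let $n_t$ count the probes and $j_t$ the spikes still hidden. Define $s_t$ by letting $e^{-s_t}$ be the probability that a fresh spike avoids all probes made by time $t$. The likelihood of the history factorises over the spikes. Given $\mathcal H_t$, the hidden spikes are therefore independent, each distributed as a spike conditioned to avoid the probes. In particular,

$$j_t\mid\mathcal H_{t-1},x_t\ \sim\ \text{Binomial}\big(j_{t-1},e^{-(s_t-s_{t-1})}\big).\tag{8}$$

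A spike whose slot contains $i\le T$ probes avoids them with probability at least $(1-\rho')^i$, where $\rho'=\rho T/(T-1)$. Averaging over slots and using Jensen's inequality gives $e^{-s_t}\ge(1-\rho')^{n_t\Delta/V'}$. Since $-\log(1-\rho')\le(1+2\eta)\rho$ for large $T$,

$$n_t\ge\frac{\Gamma s_t}{1+2\eta}.\tag{9}$$

**The loss of one iteration.** Condition on $\mathcal H_{t-1}$ and suppose that $s_{t-1}\le s^*$. A hidden spike covers any given point with probability at most $p^*=e^{s^*}v/V'=o(T^{-1/2})$. Let $H$ be the union of the hidden spikes with $B_{t-1}$ removed. A union bound gives the first inequality below, and subtracting pairwise overlaps gives the second:

$$\mathbb E\,q_t(H)\le kp^*q_t(\Lambda\setminus B_{t-1}),\qquad \mathbb E|H|\ge j_{t-1}v(1-kp^*).$$

The target $\pi$ equals $b_0/Z$ on $H$ and vanishes on the rest of $\Lambda\setminus B_{t-1}$. Applying (5) on $H$ with $\lambda=L/2$ gives

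$$\mathsf{KL}(\pi\|q_t)=\int\phi(\pi,q_t)\ge q_t(\Lambda\setminus B_{t-1})+\frac{Lb_0}{2Z}|H|-\sqrt T\,q_t(H).$$

By (6), whenever $s_{t-1}\le s^*$ we have

$$\mathbb E[\mathsf{KL}(\pi\|q_t)\mid\mathcal H_{t-1}]\ge(1-o(1))\Big(q_t(\Lambda\setminus B_{t-1})+\frac{\Gamma j_{t-1}}{JT}\Big).\tag{10}$$

**The stopping problem.** Let $\zeta$ be the first time at which $s_t>s^*$, or $T$ if there is none. The first term in the bracket in (10) is the conditional probability of a probe. Moreover, $j_t$ is nonincreasing, and $s_\zeta\le s^*$ implies $\zeta=T$. Summing (10) up to $\zeta$ and using (9),

$$\sum_{t=1}^T\mathbb E\,\mathsf{KL}(\pi\|q_t)\ge\frac{(1-o(1))\Gamma}{1+2\eta}\,\mathbb E\Big[s_\zeta+\frac{j_\zeta}J\mathbb 1\{s_\zeta\le s^*\}\Big].\tag{11}$$

Define $W(j)=\sum_{i=1}^j1/\max(i,J)$, so that $W(j)\le j/J$. The transition (8) is that of a pure death process, with unit rate per individual, run for time $s_t-s_{t-1}$. Its generator applied to $W$ equals $-j/\max(j,J)\ge-1$. Hence $s_t+W(j_t)$ is a submartingale. By (8), $j_te^{s_t}$ is a martingale. Optional stopping gives

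$$\mathbb E[s_\zeta+j_\zeta/J]\ge W(k),\qquad \mathbb E[j_\zeta\mathbb 1\{s_\zeta>s^*\}]\le ke^{-s^*}.$$

The expectation in (11) is thus at least $W(k)-ke^{-s^*}$, where $W(k)=1+\sum_{i=J+1}^k1/i$. Subtract (7) and let $T\to\infty$. Then let $s^*\to\infty$, $\eta\to0$ and $V'\to V$. $\square$

### 4.2 Proof of the upper bound

We show that only two costs have leading order: the search in step 4, and the mass left unmarked in at most $m$ slabs.

Each pilot iteration costs at most $\log\int\pi^2\le\log(1+\Omega^2)$. With probability at least $1-2\exp(-T_0\delta^2/(18\Omega^2))$, we have $|\hat Z/Z-1|\le\delta/3$, and the rescaled target then satisfies $1\le Z\le1+\delta$. All proposals are at least $1/T$, so the total loss is always $\mathcal O(TL)$ and a failed pilot contributes $o(1)$. We condition on a successful pilot from now on.

Fix $P\in\mathcal P_K$, and write $F=\bar f_P$ and $\ell_S(u)=\int_S\phi(\bar f,u)$. For $i=1,2,3$, let

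$$\mathcal E_i=\mathbb E\sum_t\big(\ell_S(u_t)-\ell_S(F)\big),$$

where $S$ is the region of learner $i$ and the sum covers the iterations in which it runs. By Lemma 5 in Appendix B, the regret against $P$ is at most

$$(\mathcal E_1+\mathcal E_2+\mathcal E_3)/Z+\mathcal O(\sqrt T).\tag{12}$$

Lemma 6 shows that a learner running for $N$ iterations satisfies

$$\mathbb E\sum_t\big(\ell_S(u_t)-\ell_S(h)\big)\le\frac{\log|\mathcal G|}\kappa+8N\kappa\qquad\text{for every }h\in\mathcal G.\tag{13}$$

For learners 2 and 3 we apply this conditionally on steps 1–4. For learners 1 and 2, Lemma 7 provides $h\in\mathcal G$ with $h\ge F$ and

$$\ell_S(h)-\ell_S(F)\le\int_S(h-F)\le\epsilon\,|S\cap\{F<\epsilon\}|+1/T.\tag{14}$$

A set of $\bar f$-mass $p$ receives no hit in $N$ iterations of learner 1 with probability $(1-\kappa_1p)^N$, and

$$p(1-\kappa_1p)^N\le\frac1{e\kappa_1N}.\tag{15}$$

Summing (15) over blocks, the mass $\mu=\int_{D_0^c}\bar f$ missed in step 3 satisfies

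$$\mathbb E[\mu\mid\xi]\le\frac{(M+1)^d}{e\kappa_1T_1}=\mathcal O\big(M^db/\sqrt T\big).\tag{16}$$

**The first term in (12).** The set $\{F<\epsilon_1\}$ has $\pi$-mass at most $\epsilon_1+\int(f-\bar f)$, which is $o(1)$ by (22) in Appendix B. By Lemma 3 its volume is at most $V+o(1)$. Since $(T_1+T_2)\epsilon_1=n+\mathcal O(\sqrt T)$, (13) and (14) give

$$\mathcal E_1\le(V+o(1))n+\mathcal O\big(T^{1/4}bL+n/b\big)=(V+o(1))n.\tag{17}$$

**The second term in (12).** We bound the volume of $D\cap\{F<\epsilon_2\}$ in three parts.

- Blocks not contained in a single cell of $P$ are crossed by a cut. Their total volume is at most $K/M$.
- Each marked block inside $\{F<\epsilon_2\}$ contains a hit from step 3, and this set has $\bar f$-mass at most $\epsilon_2$. The expected volume of these blocks is at most $M^{-d}T_1\kappa_1\epsilon_2$.
- The marked slabs have expected volume at most $2dw+dwT_2\kappa_1\mathbb E\mu$.

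By (16), the sum is $\mathcal O(L/M)$. Since $M$ grows faster than every power of $L$, (13) and (14) give

$$\mathcal E_2\le\mathcal O\big(L/\kappa_2+T\kappa_2+T\epsilon_2L/M\big)=\mathcal O(\sqrt{TL}).\tag{18}$$

**The third term in (12).** Let $S=D^c$. Call a cell $C$ of $P$ *thin* if $|C\cap S|<w^{2d}$, and let $\nu$ be the total $\bar f$-mass of the sets $C\cap S$ over thin cells.

Define $F'$ to be zero on thin cells, and the average of $\bar f$ over $C\cap S$ on every other cell $C$. The cell values of $F'$ sum to at most $\mu w^{-2d}$. Lemma 7 therefore provides $h\in\mathcal G$ with $h\ge F'$ and

$$\int_S(h-F')\le\epsilon_3+(4d+1)w\mu.$$

On a cell that is not thin, $F'$ minimises $\ell_{C\cap S}$ among constants, so it does at least as well as $F$. On a thin cell, $\phi(\bar f,h)-\phi(\bar f,F)\le\bar f\log(b/\epsilon_3)+h$. Hence

$$\ell_S(h)-\ell_S(F)\le\epsilon_3+(4d+1)w\mu+\nu\log(b/\epsilon_3).\tag{19}$$

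To bound $\nu$, let $E$ be the event that $0$, $1$ and all cut positions of $P$ are at distance at least $w^2$ from $\xi+w\mathbb Z$. Then $\mathbb P(E^c)\le2(K+1)w$. Call a slab *crowded* if it contains two cuts parallel to it. On $E$, each cut lies in only one slab parallel to it, so at most $m$ slabs are crowded. These slabs depend only on $P$ and $\xi$.

We claim that, on $E$, every thin cell $C$ with $|C\cap S|>0$ lies in a crowded slab. Up to a null set, $S$ is a union of grid cubes of side $w$. By step 2, none of them touches the boundary of $\mathcal X$. One of them, $Q$, satisfies $0<|C\cap Q|<w^{2d}$. Along some axis, the side $I$ of $C$ and the side $I'$ of $Q$ therefore overlap in an interval shorter than $w^2$.

The two endpoints of this overlap cannot both be endpoints of $I'$, which has length $w$. On $E$, they cannot be one endpoint of $I'$ and one of $I$. Thus $I\subset I'$, and both endpoints of $I$ are cut positions. This proves the claim.

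Condition on steps 1–3, and let $\Sigma$ be a crowded slab. Any hit in $\Sigma\setminus D_0$ during step 4 marks all of $\Sigma$. By (15), the expected $\bar f$-mass of $\Sigma\cap S$ is at most $1/(e\kappa_1T_2)$. On $E^c$ we use $\nu\le\mu$ and (16). Together these give

$$\mathbb E\nu\le\frac m{e\kappa_1T_2}+\mathcal O\Big(\frac b{M\sqrt T}\Big)=(1+o(1))\frac{mb}{en}.\tag{20}$$

For learner 3 we have $\log|\mathcal G|=\mathcal O(\sqrt L)$, so the right side of (13) is $\mathcal O(\sqrt{TL})$. Also $T\epsilon_3=\sqrt{TL}$, $Tw\,\mathbb E\mu=o(\sqrt T)$ and $\log(b/\epsilon_3)=L/2+\mathcal O(1)$. From (19) and (20),

$$\mathcal E_3\le(1+o(1))\frac{mbTL}{2en}+\mathcal O(\sqrt{TL}).\tag{21}$$

Substitute (17), (18) and (21) into (12), and recall that $Z\ge1$. Uniformly in $P$ and $f$, the regret is at most

$$(1+o(1))\Big(Vn+\frac{mbTL}{2en}\Big)=(1+o(1))\sqrt{\frac{2mVbTL}e}.$$

Since $b\sim\Omega\sqrt L$, this is the stated bound. $\square$

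The last display explains each factor in (1). Searching at $n$ points per unit volume wastes $Vn$ draws. Two cuts isolate one spike, so the comparator can exploit about $K/2$ spikes. Each leaves an expected undiscovered mass of at most $b/(en)$, and that mass costs $L/2$ per unit in every iteration. The height $b\sim\Omega\sqrt L$ is what sub-Gaussianity allows on a set of volume about $T^{-1/2}$.

The two constants in Theorem 1 are already close for small trees. They are about $0.71$ and $0.86$ for $K=4$, and about $2.61$ and $2.71$ for $K=22$.

## 5 Fixed Partitions

We now return to the setting of Daisee. There are $K\ge2$ fixed disjoint cells $\mathcal X_a\subset\mathbb R^d$, each with a positive subproposal density $g_a$, and proposals have the form $\sum_aq_{at}g_a$. For $x\sim g_a$, the weight $Y_a=f(x)/g_a(x)$ has mean $Z_a$ and is $\tau_a$-sub-Gaussian, with $\tau_a>0$ known. With $\pi_a=Z_a/Z$, the regret of an iteration is

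$$R_t=\sum_a\pi_a\log\frac{\pi_a}{q_{at}}=\sum_a\phi(\pi_a,q_{at}).$$

After one initial draw from each cell, Daisee takes $q_{a,t+1}\propto\hat Z_{at}+c\tau_a\sqrt{\log t/N_{at}}$. Here $c$ is a constant and $\hat Z_{at}$ is the mean of the $N_{at}$ weights seen in cell $a$. Because the $\tau_a$ have the units of $f$, we fix the scale by requiring $1\le Z\le2$.

**Theorem 2.** *Over this class of targets, the minimax value of $\sum_{t\le T}\mathbb ER_t$ is $\Theta(\sqrt T(\log T)^{1/4})$. The worst-case regret of Daisee, excluding its initialisation, is at least a constant times $T^{2/3}$. The constants depend only on $K$ and the $\tau_a$.*

*Proof.* For the upper bound, set $b=2+\max_a\tau_a\sqrt{L+2\log L}$ and $n=\lceil\sqrt{bT}\rceil$. The truncated means $\bar Z_a=\mathbb E\min(Y_a,b)$ satisfy $Z_a-\bar Z_a=\mathcal O(1/(L\sqrt T))$ by the sub-Gaussian tail bound.

Use $q_{at}=1/K$ for $n$ iterations, declaring a hit in the sampled cell with probability $\min(Y_a,b)/b$. The number of hits in cell $a$ is $H_a\sim\text{Binomial}(n,p_a)$, where $p_a=\bar Z_a/(Kb)$. Afterwards use

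$$q_{at}\propto u_a:=\frac{Kb(H_a+1)}{n+1}.$$

We have $\mathbb E[\bar Z_a/u_a]=1-(1-p_a)^{n+1}\le1$ and $\mathbb Eu_a\le\bar Z_a+Kb/n$. Jensen's inequality gives $\mathbb E\phi(\bar Z_a,u_a)\le Kb/n$. Since $u_a\ge1/T$, convexity gives

$$\phi(Z_a,u_a)\le\phi(\bar Z_a,u_a)+(Z_a-\bar Z_a)\log(2T).$$

By (4), the total regret is at most $n\log K+TK^2b/n+\mathcal O(\sqrt T)=\mathcal O(\sqrt T L^{1/4})$.

For the lower bound, set $b=\tau_2\sqrt L$ and $N=\lceil\sqrt{bT}\rceil$. Split $\mathcal X_2$ into sets $A_1,\dots,A_N$ of equal $g_2$-probability, and consider

$$f_0=g_1,\qquad f_i=g_1+bg_2\mathbb 1_{A_i}\quad(1\le i\le N).$$

These targets belong to the class by Lemma 4. Let $y=\mathbb E\sum_tq_{2t}$ under $f_0$. The regret under $f_0$ is at least $y$, because $\phi(0,q)=q$.

For a uniformly random $i$, couple the runs under $f_0$ and $f_i$ until the first draw in $A_i$. They agree throughout with probability at least $1-y/N$. Under $f_i$, (5) with $\lambda=1$ gives $R_t\ge\pi_2-2q_{2t}$, and $T\pi_2\sim N$. Counting only runs that agree, the average regret under the $f_i$ is at least $(1-y/N)T\pi_2-2y$. Whether $y\ge N/4$ or $y<N/4$, some target has regret at least $(1/4-o(1))N$.

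Finally, run Daisee on $f_0$. Its estimates are exact and every $N_{at}\ge1$, so $q_{2,t+1}\ge c'N_{2t}^{-1/2}$ for some $c'>0$ and all $t\ge K$. Its regret is at least $y:=\mathbb E\sum_{t>K}q_{2t}=\mathbb EN_{2T}-1$. Jensen's inequality gives $y\ge c'(T-K)(y+1)^{-1/2}$, and hence $y+1\ge(c'(T-K))^{2/3}$. $\square$

The last statement is consistent with the bound of Lu et al., whose constant contains $Z_a^{-1/2}$. It shows that their bound cannot hold uniformly in the cell masses.

The gap between Theorems 1 and 2 comes from narrow cells. HiDaisee cuts boxes at their midpoints, so it needs about $\log T$ cuts to isolate a slot. The slots in Section 4.1 are dyadic intervals, and for $d=1$ the partition in (7) is refined by a midpoint tree with $\mathcal O(K\log T)$ leaves. The lower bound of Theorem 1 therefore also holds against HiDaisee's own trees of that size.

## 6 Conclusions

For sub-Gaussian weights, the minimax regret of partition-based AIS has order $\sqrt T(\log T)^{1/4}$ when the partition is given and $\sqrt T(\log T)^{3/4}$ when it must be learned. In the second case the leading constant is $\sqrt{K\Omega V/e}$ up to a factor $1+\mathcal O(1/K)$. To leading order, the whole cost comes from searching nearly empty regions for spikes.

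We have not determined the exact constant for each fixed $K$. It also remains open whether the bound can be attained without knowing $K$, or by a scheme as cheap to run as HiDaisee.

## A Sub-Gaussian Inequalities

We use one published result (Kearns and Saul, 1998; Buldygin and Moskvichova, 2013). The smallest $\tau$ for which a Bernoulli$(p)$ variable is $\tau$-sub-Gaussian is given by

$$\tau^2=\frac{1-2p}{2\log((1-p)/p)},$$

with the value $1/4$ at $p=1/2$. Let $Y_v$ equal $0$ with probability $v$ and $1/(1-v)$ otherwise. By rescaling, its smallest sub-Gaussian parameter is the number $\psi(v)$ in (2).

**Lemma 3.** *The function $\psi$ is an increasing homeomorphism from $(0,1)$ to $(0,\infty)$. If $f\in\mathcal F_\Omega$ and $\int_S\pi\le\eta<V$, then $|S|\le\psi^{-1}\big(\Omega/(1-\eta/V)\big)$.*

*Proof.* For $v<v'$, the variable $Y_v$ has mean one and lies in $[0,1/(1-v')]$. Convexity gives $\mathbb Ee^{\theta Y_v}\le\mathbb Ee^{\theta Y_{v'}}$, so $\psi$ is nondecreasing. It is analytic with limits $0$ and $\infty$, and is therefore strictly increasing and onto.

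For the second claim we may assume that $v=|S|\ge V$. Also $v<1$, since $\eta<1$. The average $\alpha$ of $\pi$ over $S$ is at most $\eta/V$. The variable $\mathbb E[\pi(U)\mid\mathbb 1_S(U)]-1$ has the law of $(1-\alpha)(Y_v-1)$ and is $\Omega$-sub-Gaussian by Jensen's inequality. Hence $(1-\alpha)\psi(v)\le\Omega$. $\square$

**Lemma 4.** *Fix $0\le\tau_0<\tau$ and a sequence $p_T=o(T^{-1/2})$. Let $Y\ge0$ be $\tau_0$-sub-Gaussian and vanish on an event $A$ of probability $p\le p_T$. For all large $T$, uniformly in $Y$ and $A$, the variable $Y+\tau\sqrt L\,\mathbb 1_A$ is $\tau$-sub-Gaussian.*

*Proof.* Put $\beta=\tau\sqrt L$, $\Phi=\mathbb Ee^{\theta Y}$ and $\Phi'=\mathbb Ee^{\theta\beta\mathbb 1_A}$. The moment generating function of the sum is $\Phi+\Phi'-1$. This is at most $\Phi\Phi'$, because $(\Phi-1)(\Phi'-1)\ge0$.

For $\theta\le1$,

$$\log\Phi'-\theta p\beta\le p(e^{\theta\beta}-1-\theta\beta)\le p\beta^2e^\beta\theta^2/2.$$

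This suffices, since $p\beta^2e^\beta\le\tau^2-\tau_0^2$ for large $T$.

For $\theta\ge1$, use $\theta\beta\le\tau^2\theta^2/2+L/2$. The centred moment generating function of the sum is at most

$$e^{\tau_0^2\theta^2/2}+pe^{\theta\beta}\le e^{\tau^2\theta^2/2}\big(e^{-(\tau^2-\tau_0^2)/2}+p\sqrt T\big),$$

and the bracket is less than one for large $T$. $\square$

## B Proof Details of Theorem 1

In this appendix $f\in\mathcal F_\Omega$, $1\le Z\le1+\delta$, $P\in\mathcal P_K$ and $F=\bar f_P$.

**Lemma 5 (truncation).** *If $u\ge1/T$ is bounded and $q=u/\int u$, then*

$$Z\big(\mathsf{KL}(\pi\|q)-\mathsf{KL}(\pi\|\pi_P)\big)\le\ell_{\mathcal X}(u)-\ell_{\mathcal X}(F)+\mathcal O(T^{-1/2}).$$

*Proof.* Put $r=f-\bar f$. For $y\ge0$, the sub-Gaussian tail bound and the choice of $b$ give $|\{r>(1+\delta)y\}|\le e^{-y^2/(2\Omega^2)}/(L\sqrt T)$. Hence

$$\int r+\int r^2=\mathcal O\big(1/(L\sqrt T)\big).\tag{22}$$

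By (4), the left side of the lemma is at most

$$\int(u-f\log u)+\int(f_P\log f_P-f_P).$$

The same expression with $\bar f$ in place of $f$ equals $\ell_{\mathcal X}(u)-\ell_{\mathcal X}(F)$. By convexity of $x\log x-x$, the first expression exceeds the second by at most $L\int r+\int r_P\log f_P$. Now $\log f_P\le b+r_P$ and $\int r_P^2\le\int r^2$. The excess is therefore at most $(L+b)\int r+\int r^2$, and (22) completes the proof. $\square$

**Lemma 6 (mixture bound).** *Each learner satisfies (13).*

*Proof.* Let $\mathbb P_u$ be the law with density $\kappa u$ on $S$ and mass $1-\kappa\int_Su$ on the outcome "no hit". The learner's outcomes are independent with law $\mathbb P_{\bar f}$. Since $\mathbb P_u$ is affine in $u$, the Bayesian predictive law is $\mathbb P_{u_t}$.

The product of the predictive likelihoods is the mixture likelihood, which is at least $1/|\mathcal G|$ times the likelihood under $h$. Taking logarithms and expectations,

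$$\sum_t\mathbb E\,\mathsf{KL}(\mathbb P_{\bar f}\|\mathbb P_{u_t})\le\log|\mathcal G|+N\,\mathsf{KL}(\mathbb P_{\bar f}\|\mathbb P_h).$$

For $u=u_t$ or $u=h$,

$$\mathsf{KL}(\mathbb P_{\bar f}\|\mathbb P_u)=\kappa\,\ell_S(u)+\phi\Big(1-\kappa\int_S\bar f,\ 1-\kappa\int_Su\Big).$$

Both integrals lie in $[0,2]$, and $\kappa\le1/4$. Since $\phi(x,y)\le(x-y)^2/y$, the last term lies in $[0,8\kappa^2]$. Dividing by $\kappa$ gives (13). $\square$

**Lemma 7 (rounding).** *Let $F'$ take the values $F'_a\in[0,b]$ on the cells $C_a$ of $P$. For each learner there is a function $h\ge F'$ of the form (3) such that*

$$\int_S(h-F')\le\epsilon\,|S\cap\{F'<\epsilon\}|+(4d+1)\,\omega\sum_aF'_a.$$

*If $\int_SF'\le1+\delta$ and the right side is at most $\delta$, then $h\in\mathcal G$.*

*Proof.* Let $Q_a$ be the smallest lattice box containing $C_a$, so that $|Q_a\setminus C_a|\le2d\omega$. If $F'_a\le\epsilon$, take $c_a=\epsilon$. Otherwise take an allowed value $c_a\in[F'_a,(1+\omega)F'_a]$. Set any unused coefficients to $\epsilon$. Then

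$$0\le h-\max(\epsilon,F')\le\sum_aF'_a\big(\omega\mathbb 1_{C_a}+2\cdot\mathbb 1_{Q_a\setminus C_a}\big).$$

Integrating proves the inequality, and the two conditions give $\int_Sh\le1+2\delta$. $\square$

Both conditions hold in every application in Section 4.2. There $\int_SF'\le\int\bar f\le1+\delta$, and the right side is $\mathcal O(T^{-1/4}+w)=o(\delta)$.
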